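\documentclass[12pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsfonts, enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{hypothesis}[equation]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remarks}[equation]{Remarks}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf{1}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{^{\downarrow}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\err}{err}

\title[The Schrödinger system in finite von Neumann algebras]{Fortet's iteration and the Schrödinger system in finite von Neumann algebras}
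\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Schrödinger system for a normal positive map $P$ between finite von Neumann algebras, with the traces as prescribed marginals. We only assume that $P\1$ and $P^*\1$ are injective: no kernel, finite entropy or positive capacity is required. We prove that the $n$-th root of the $n$-th iterate of Fortet's mapping, started at $\1$, converges to an operator determined by the ranks of $P^*$ on projections. The marginal densities of Sinkhorn's algorithm converge in distribution to the same operator. In particular, the marginal error tends to zero if and only if Hall's condition holds. This extends Gurvits' operator scaling theorem from matrices to all tracial von Neumann algebras. We also prove that the system is well posed for convergence in measure if and only if a uniform strict Hall condition holds. For an injective positive integrable kernel, a solution exists for all faithful normal marginals, tracial or not.
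\end{abstract}

\maketitle
\tableofcontents

Let $\mu$ and $\nu$ be probability measures on two spaces and $\pp$ a reference measure on their product. Schrödinger's problem \cite{Sch31} leads one to look for positive functions $a$ and $b$ such that $a(x)b(y)\,\pp(dxdy)$ has marginals $\mu$ and $\nu$. Define the operators $P$ and $P^*$ by $\int f(x)g(y)\,\pp(dxdy)=\int f\,Pg\,d\mu=\int g\,P^*f\,d\nu$. The requirement is then the Schrödinger system
\begin{align}\label{eq-sys}
Pb=a^{-1},\qquad P^*a=b^{-1}.
\end{align}
Fortet \cite{Fort40} eliminated $b$ and looked for $u=a^{-1}$ as a fixed point of
\begin{align}\label{eq-Phi}
\Phi[u]:=P\big(\Psi[u]^{-1}\big),\qquad \Psi[u]:=P^*(u^{-1}).
\end{align}
The plain iteration of $\Phi$ is Sinkhorn's algorithm \cite{Sin64}. The same formulas make sense when $P$ is a positive map on matrices and $a,b$ are positive definite. Then \eqref{eq-sys} is the operator scaling problem of Gurvits \cite{Gur04}, which is also the quantum Schrödinger system of Georgiou and Pavon \cite{GP15} with uniform marginals.

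\subsection*{Motivation}

Léonard's notes \cite{Leo19} bring out the three properties on which Fortet's argument rests: $\Phi$ is increasing, it is homogeneous, and $\int\Phi[u]/u\,d\mu=1$. They also argue that the future of the method lies in results which are free of integrability estimates. The three properties survive when functions are replaced by unbounded operators affiliated with a finite von Neumann algebra. We show that they suffice there to decide when the algorithm works and when the system is well posed. This setting contains both measure spaces and matrices, whose existing theories rely on tools that are not available in it.

On measure spaces, the entropy method \cite{Beu60,Csi75} needs a finite entropy. Ghosal, Nutz and Bernton \cite{GNB22} removed this assumption for continuous positive integrable kernels, on spaces where measures can be differentiated. Convergence of the algorithm is proved under various integrability conditions in \cite{Rus95,NW23,IC26}.

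For matrices, Gurvits \cite{Gur04} proved that the marginal error tends to zero exactly when $P$ does not decrease ranks, and that the system has a unique solution exactly when $P$ is indecomposable; see the survey \cite{Ide16}. General marginals are treated in \cite{Fri17,Fra18}. The convergence proof goes through the capacity $\inf_y \det(Py)/\det(y)$, which is positive for such maps because the dimension is finite. When there is no solution, the limit of the algorithm on finite sets is described in \cite{GR13,HHS24,BV22}, and related results for operator scaling are obtained with other algorithms in \cite{FSG23,HS24}.

\section{Main results}

\subsection*{Framework}

Let $\MM$ and $\NN$ be von Neumann algebras with faithful normal tracial states $\mu$ and $\nu$. We write $L^0$ for the $*$-algebra of closed densely defined affiliated operators, $L^0_+$ for its positive cone, and $L^0_{++}$ for the injective elements of this cone, which are invertible in $L^0$. Spectral projections are denoted like events, for instance $\{x>s\}$. The support of $x\in L^0_+$ is $\supp x:=\{x>0\}$, and the trace of the support is the rank $\rk x$.

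A \emph{reference form} is a bilinear form $\pp$ on $\MM\times\NN$ which is normal in each variable, nonnegative on $\MM_+\times\NN_+$, and such that $P\1$ and $P^*\1$ are injective. Here $P:\NN\to L^1(\MM)$ and $P^*:\MM\to L^1(\NN)$ are defined by
\begin{align*}
\pp(x,y)=\mu(x\,Py)=\nu(y\,P^*x).
\end{align*}
The injectivity only says that the algorithm can start. Complete positivity is not assumed. In the commutative case, any finite measure with marginals equivalent to $\mu$ and $\nu$ is allowed, even if it is singular with respect to $\mu\otimes\nu$.

The form extends to $L^0_+\times L^0_+$ by monotone limits, see Lemma \ref{lem-ext}. A pair $(a,b)\in L^0_{++}(\MM)\times L^0_{++}(\NN)$ is \emph{admissible} if $\pp(a,b)<\infty$. It defines the twisted form
\begin{align}\label{eq-twist}
\pp_{a,b}(x,y):=\pp\big(a^{1/2}xa^{1/2},\,b^{1/2}yb^{1/2}\big),
\end{align}
whose marginals have the densities $a^{1/2}(Pb)a^{1/2}$ and $b^{1/2}(P^*a)b^{1/2}$. The marginal error of a form $\pi$ is
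\begin{align*}
\err(\pi):=\|\pi(\cdot,\1)-\mu\|+\|\pi(\1,\cdot)-\nu\|.
\end{align*}
Thus $(a,b)$ solves \eqref{eq-sys} if and only if $\err(\pp_{a,b})=0$. The pairs $(\kappa a,\kappa^{-1}b)$, $\kappa>0$, define the same form and are called the \emph{rescalings} of $(a,b)$.

The iterates of Fortet's mapping are
\begin{align}\label{eq-it}
u_0:=\1,\qquad v_n:=\Psi[u_n],\qquad u_{n+1}:=\Phi[u_n]=P(v_n^{-1}).
\end{align}
They always belong to $L^0_{++}$. The Sinkhorn form $\pi_n:=\pp_{u_n^{-1},v_n^{-1}}$ has second marginal $\nu$, and its first marginal has the density
\begin{align*}
r_n:=u_n^{-1/2}\,u_{n+1}\,u_n^{-1/2},\qquad \mu(r_n)=1 .
\end{align*}

\subsection*{First theorem}

For a projection $e\in\MM$, the projection $\Gamma e:=\supp P^*e$ plays the role of the set of neighbours of $e$. For $\lambda\ge0$, define the deficiencies
\begin{align*}
\Delta_\lambda(e):=\lambda\,\mu(e)-\nu(\Gamma e),\qquad D(\lambda):=\sup_e\Delta_\lambda(e).
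\end{align*}
They only depend on the zeros of $\pp$. Our first result says that they govern the iteration.

\begin{theorem}\label{thm-1}
Let $\pp$ be any reference form.
\begin{enumerate}[(a)]
\item There is a unique $h\in L^0_{++}(\MM)$ such that, for all $\lambda>0$, $\{h<\lambda\}$ is the smallest maximizer of $\Delta_\lambda$. It satisfies $\mu(h)=1$ and $D(\lambda)=\mu\big((\lambda-h)_+\big)$.
\item The roots $u_n^{1/n}$ converge to $h$ in $L^1(\MM)$.
\item For all $\lambda>0$, $\mu\big((\lambda-r_n)_+\big)$ decreases to $D(\lambda)$. The spectral distribution of $r_n$ converges weakly to that of $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{sec-growth}.
\end{proof}

\begin{corollary}\label{cor-hall}
For any reference form,
\begin{align*}
\lim_{n\to\infty}\err(\pi_n)=\inf_{(a,b)\ \mathrm{admissible}}\err(\pp_{a,b})=2\max_e\big[\mu(e)-\nu(\Gamma e)\big].
\end{align*}
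In particular, $\err(\pi_n)\to0$ if and only if Hall's condition holds: $\nu(\Gamma e)\ge\mu(e)$ for all projections $e$.
\end{corollary}

\begin{proof}
We have $\err(\pi_n)=2\mu((1-r_n)_+)\to2D(1)$ by Theorem \ref{thm-1}, and $\err(\pp_{a,b})\ge2D(1)$ by Lemma \ref{lem-lower}.
\end{proof}

\begin{remarks}\ 
\begin{enumerate}[(i)]
\item For matrix algebras, the last assertion of the corollary is Gurvits' theorem.
\item On finite sets, the spectral projections of $h$ form the principal partition of the submodular function $\nu\circ\Gamma$, see \cite{Fuj80,HHS24}. The lattice argument of Lemma \ref{lem-h} is the usual one in that theory. In infinite dimension, the existence of maximizers is part of the result.
\item Statement (b) is a nonlinear analogue of the convergence of $(T^{*n}T^n)^{1/2n}$ proved by Haagerup and Schultz \cite{HS09}. Their theorem is not used.
\end{enumerate}
\end{remarks}

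\subsection*{Second theorem}

Hall's condition says that $\pp(e,f)>0$ whenever $\mu(e)+\nu(f)>1$. It does not imply that a solution exists, as a triangular $2\times2$ matrix shows. Consider the following strengthening.

\begin{hypothesis}[Uniform Hall condition]\label{hyp}
For every $\delta>0$ there is $c(\delta)>0$ such that, for all projections $e\in\MM$ and $f\in\NN$ with $\mu(e)\ge\delta$ and $\nu(f)\ge\delta$,
\begin{align*}
\mu(e)+\nu(f)\ge1-c(\delta)\quad\implies\quad \pp(e,f)\ge c(\delta).
\end{align*}
\end{hypothesis}

We may and shall take $c(\delta)\le\delta$. Call the system \emph{well posed} if it has a solution $(a,b)$, and if every sequence of admissible pairs with $\err(\pp_{a_n,b_n})\to0$ converges in measure to $(a,b)$ after rescaling.

\begin{theorem}\label{thm-2}
For any reference form, the system \eqref{eq-sys} is well posed if and only if Hypothesis \ref{hyp} holds. In this case the solution is unique up to rescaling, and it is the limit in measure of the rescaled iterates $(u_n^{-1},v_n^{-1})$.
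\end{theorem}

\begin{corollary}\label{cor-compact}
Suppose that $P:\NN\to L^1(\MM)$ is compact. The following statements are equivalent:
\begin{enumerate}[(i)]
\item $\pp(e,f)>0$ for all nonzero projections with $\mu(e)+\nu(f)\ge1$;
\item the system \eqref{eq-sys} is well posed;
\item it has exactly one solution, up to rescaling.
\end{enumerate}
\end{corollary}

Both results are proved in Section \ref{sec-solve}. Suppose that $\pp$ has a kernel $p\in L^1_+(\MM\bar\otimes\NN)$, that is, $\pp(x,y)=(\mu\otimes\nu)(p\,(x\otimes y))$. Then $P$ is compact, because $\|P\|\le\|p\|_1$ and $p$ is an $L^1$ limit of finite sums of elementary tensors. If $p$ is injective, (i) holds. In particular, the two main theorems of \cite{Leo19}, which concern positive bounded kernels, hold without their additional hypotheses and without commutativity.

\subsection*{A variant with non-tracial marginals}

On a commutative algebra every state is a trace. In general this is a restriction, which can be lifted for positive kernels as far as existence is concerned.

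\begin{theorem}\label{thm-3}
Suppose that $P$ is compact and that $\pp(e,f)>0$ for all nonzero projections, as is the case for an injective integrable kernel. For any faithful normal states $\tilde\mu$ on $\MM$ and $\tilde\nu$ on $\NN$, there is an admissible pair $(a,b)$ such that $\pp_{a,b}$ has marginals $\tilde\mu$ and $\tilde\nu$.
\end{theorem}

For matrices, the existence of a scaling with given marginals was conjectured in \cite{GP15} and proved by Friedland \cite{Fri17} with Brouwer's theorem. Our proof also uses a topological fixed point.

\subsection*{Outline of the paper}

Section \ref{sec-ex} contains two examples and Section \ref{sec-informal} describes the method. Section \ref{sec-prelim} deals with unbounded operators. Sections \ref{sec-growth}, \ref{sec-solve} and \ref{sec-variant} prove the three theorems in turn.

\section{Two examples and some comments}\label{sec-ex}

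\subsection*{A singular example}

Let $\MM=\NN$ be the von Neumann algebra of the free group with generators $w_1,w_2$. Put $w_0=\1$, take \emph{arbitrary} $w_3,\dots,w_d\in\MM$, and let $Py=\sum_{i=0}^d w_iyw_i^*$. Suppose that $\mu(e),\mu(f)\ge\delta$, $\mu(e)+\mu(f)\ge1-c$ and $\pp(e,f)<c$. For $i=0,1,2$,
\begin{align*}
\|e-w_i(\1-f)w_i^*\|_2^2=1-\mu(e)-\mu(f)+2\mu(e\,w_ifw_i^*)\le3c .
\end{align*}
Hence $\|e-w_iew_i^*\|_2^2\le12c$ for $i=1,2$, and $1-\mu(e)\ge\delta-\sqrt{3c}$. The Murray--von Neumann inequality $\|x-\mu(x)\|_2\le C\max_{i=1,2}\|x-w_ixw_i^*\|_2$, see \cite[\S6.2]{MvN43}, gives $\delta(\delta-\sqrt{3c})\le12C^2c$. This is false for small $c$, so Hypothesis \ref{hyp} holds. By Theorem \ref{thm-2}, there is a pair $(a,b)$, unique up to rescaling, such that the operators $\tilde w_i=a^{1/2}w_ib^{1/2}$ satisfy
\[
\sum_i\tilde w_i\tilde w_i^*=\sum_i\tilde w_i^*\tilde w_i=\1.
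\]

\subsection*{A semicircular example}

Let $\MM$ be a von Neumann subalgebra of a larger algebra with a faithful normal tracial state, still denoted by $\mu$, and let $E$ be the trace preserving conditional expectation onto $\MM$. Let $S=S^*$ be a centered $\MM$-valued semicircular element with covariance $Px=E(SxS)$, so that $P^*=P$. We only need two facts, see \cite{HRS07}: the odd moments $E(S^{2k+1})$ vanish, and $G(z)=E[(z-S)^{-1}]$ satisfies $zG(z)=\1+P(G(z))\,G(z)$ for $\operatorname{Im}z>0$.

\begin{proposition}\label{prop-semi}
We have $\mu(S=0)=\max_e\,[\mu(e)-\rk Pe]$.
\end{proposition}

The proof is at the end of Section \ref{sec-prelim}. When $P\1$ is injective, the limiting error of Sinkhorn's algorithm is therefore twice the atom of $S$ at zero. For matrix algebras, the relations between this atom, the noncommutative rank and operator scaling are developed in \cite{MSY23,MS24,Kar26}.

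\subsection*{Comments}

The capacity can be defined in our setting with the Fuglede--Kadison determinant. It is at most $\exp\mu(\log P\1)$, so it can vanish for a positive bounded kernel. Its positivity is thus an integrability assumption which Hall's condition does not imply, and Gurvits' proof does not carry over.

Hypothesis \ref{hyp} is related to condition (i) of Corollary \ref{cor-compact} as strong ergodicity \cite{Sch80} is related to ergodicity. We give no rates of convergence, we do not claim uniqueness in Theorem \ref{thm-3}, and we do not treat algebras without a faithful finite trace.

\section{Informal presentation of the proofs}\label{sec-informal}

Fortet's scheme is $u\mapsto \eps\vee\Phi[u]\wedge\1$ with $\eps\downarrow0$. Self-adjoint operators do not form a lattice, so we replace $\vee$ by the sum and $\wedge$ by the parallel sum $(x^{-1}+y^{-1})^{-1}$ of Anderson and Duffin \cite{AD69}. Both operations preserve the order. The resulting equation is close to the regularized equations of \cite{HRS07}.

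We also change the purpose of the scheme. We run it for $\lambda^{-1}\Phi$ instead of $\Phi$, and use its limit $w\le\1$ as a \emph{subsolution}: $\Phi[w]\ge\lambda w$. Monotonicity and homogeneity then give $u_n\ge\lambda^nw$ for the untruncated iterates. Fortet had to rule out the vanishing of his limit. Here the vanishing carries information, since the conservation identity shows that the kernel of $w$ maximizes $\Delta_\lambda$. Varying $\lambda$, we find that $u_n$ grows at least like $h^n$.

For functions, $u_n=r_0\cdots r_{n-1}$. The geometric mean of the $r_k$ is then asymptotically at least $h$, while their arithmetic mean has the same integral as $h$. This forces most of the $r_k$ to be close to $h$. For operators, the product formula is replaced by Weyl's inequality for \emph{partial} determinants. These ignore the bottom of the spectrum, so no integrability of logarithms is needed.

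For Theorem \ref{thm-2}, we compare two approximate solutions through the spectral projections of their ratio. Hypothesis \ref{hyp} forces this ratio to be almost scalar. Approximate solutions therefore form a Cauchy sequence, and no compactness is required.

\section{Preliminary results}\label{sec-prelim}

\subsection*{Conventions about affiliated operators}

We use the following standard facts, see \cite{Nel74,FK86,Tik87}. For convergence in measure, $L^0$ is a complete metrizable topological $*$-algebra. A sequence is bounded in measure if $\sup_n\mu(|x_n|>K)\to0$ as $K\to\infty$. Such sequences are stable under products, and their products with null sequences are null. Monotone order bounded sequences converge in measure. Inversion reverses the order of $L^0_{++}$. The map $x\mapsto F(x)$ is continuous on $L^0_{++}$ if $F$ is continuous on $(0,\infty)$, and on $L^0_+$ if $F$ is continuous on $[0,\infty)$. On norm bounded sets, normal functionals are continuous for convergence in measure.

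The operators $x^*x$ and $xx^*$ have the same distribution, and $\rk(zxz^*)=\rk x$ for $x\ge0$ and $z$ invertible. For $x,y\in L^0_+$ we set $\mu(xy):=\mu(x^{1/2}yx^{1/2})\in[0,\infty]$. This pairing is symmetric, additive and continuous along increasing sequences.

Let $x\dn(t):=\inf\{s\ge0:\mu(|x|>s)\le t\}$ for $0<t<1$. If $0\le x\le y$, then $x\dn\le y\dn$. For $x,y\in L^0$,
\begin{gather}
\mu(|xy|>st)\le\mu(|x|>s)+\mu(|y|>t),\qquad s,t>0,\label{eq-prod}\\
\|xy\|_r\le\|x\|_p\|y\|_q,\qquad p,q>0,\quad 1/r=1/p+1/q,\label{eq-holder}\\
\int_0^t\log(xy)\dn\le\int_0^t\log x\dn+\int_0^t\log y\dn,\qquad 0<t<1.\label{eq-weyl}
\end{gather}
In \eqref{eq-weyl}, $x$ and $y$ are assumed to lie in $L^p$ for some $p>0$. See \cite[Lemma 2.5 and Theorem 4.2]{FK86}.

\subsection*{Unbounded arguments}

For $x\in L^0_+$ put $x^{[K]}:=x(1+x/K)^{-1}$, which is bounded and increases to $x$ as $K\to\infty$. Define $\pp(x,y):=\sup_K\pp(x^{[K]},y^{[K]})$. Every statement about $P$ below also holds for $P^*$.

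\begin{lemma}\label{lem-ext}\ 
\begin{enumerate}[(a)]
\item In each variable, the extended form is additive, positively homogeneous, increasing and continuous along increasing sequences. Moreover $\pp(x,y)=0$ if and only if $\pp(\supp x,\supp y)=0$.
\item If $\pp(a,y)<\infty$ for some $a\in L^0_{++}$, there is a unique $Py\in L^0_+$ such that $\pp(x,y)=\mu(x\,Py)$ for all $x\in L^0_+$. It increases with $y$, and it is injective if $y$ is.
\item If $x_n\to x$ and $y_n\to y$ in measure in $L^0_+$, then $\pp(x_n^{[K]},y_n^{[K]})\to\pp(x^{[K]},y^{[K]})$ for each $K$. Hence $\pp(x,y)\le\liminf_n\pp(x_n,y_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first properties follow from $\pp(x,y)=\sup_K\mu(x\,Py^{[K]})$ and the symmetric formula. For the last one, use $\{x>\eps\}\le x/\eps$ and $x^{[K]}\le K\supp x$.

(b) The operators $a^{1/2}(Py^{[K]})a^{1/2}$ increase and are bounded in $L^1$. So they converge in $L^1$, and $Py^{[K]}$ increases to an element $Py$ of $L^0_+$ with the required property. Uniqueness and monotonicity follow by testing against $a^{1/2}xa^{1/2}$, $x\in\MM_+$. If $y$ is injective, then $\supp Py=\supp P\1=\1$ by (a).

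(c) For positive elements bounded by $K$, we have $|\pp(x,y)-\pp(x',y')|\le K\pp(|x-x'|,\1)+K\pp(\1,|y-y'|)$.
\end{proof}

The iteration \eqref{eq-it} is well defined. Indeed $v_0=P^*\1$ is injective. If $u_n$ and $v_n$ are in $L^0_{++}$, then $\pp(u_n^{-1},v_n^{-1})=1$, so that $u_{n+1}\in L^0_{++}$ by (b). In turn $\pp(u_{n+1}^{-1},v_n^{-1})=1$, so that $v_{n+1}\in L^0_{++}$.

\subsection*{Twisting the reference form}

If $(a,b)$ is admissible, Lemma \ref{lem-ext} shows that $\pp_{a,b}$ extends by linearity to a reference form, and that \eqref{eq-twist} holds on $L^0_+\times L^0_+$. Let $a'=a^{1/2}ga^{1/2}$ and $b'=b^{1/2}kb^{1/2}$ form another admissible pair. Then $U=a'^{-1/2}a^{1/2}g^{1/2}$ and $V=b'^{-1/2}b^{1/2}k^{1/2}$ are unitary, and $(\pp_{a,b})_{g,k}(x,y)=\pp_{a',b'}(UxU^*,VyV^*)$. Since $\mu$ and $\nu$ are traces,
\begin{align}\label{eq-comp}
\err\big((\pp_{a,b})_{g,k}\big)=\err(\pp_{a',b'}).
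\end{align}

\begin{lemma}[Twisting preserves the zeros]\label{lem-lower}
Let $(a,b)$ be admissible, and let $\rho,\sigma$ be the marginal densities of $\pi=\pp_{a,b}$. If two projections satisfy $\pp(e,f)=0$, there are projections $e',f'$ with the same traces such that $\pi(e',f')=0$. Moreover,
\begin{align*}
D(\lambda)\le\mu\big((\lambda-\rho)_+\big)+\nu\big((\sigma-1)_+\big)\qquad\text{and}\qquad 2D(1)\le\err(\pi).
\end{align*}
\end{lemma}

\begin{proof}
Take $e'=\supp(a^{-1/2}ea^{-1/2})$ and $f'=\supp(b^{-1/2}fb^{-1/2})$, and apply Lemma \ref{lem-ext}-(a) to $\pi$. With $f=\1-\Gamma e$, we obtain
\[
\mu(\rho e')=\pi(e',\1-f')\le\nu(\sigma(\1-f'))\le\nu(\Gamma e)+\nu((\sigma-1)_+).
\]
Hence $\Delta_\lambda(e)\le\mu((\lambda-\rho)e')+\nu((\sigma-1)_+)$, which gives the first bound. For $\lambda=1$ its right side is $\err(\pi)/2$, because $\mu(\rho)=\nu(\sigma)$.
\end{proof}

\subsection*{Traces and ranks}

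The next lemma replaces the key integral identity of \cite[Section 4]{Leo19}.

\begin{lemma}\label{lem-rank}\ 
\begin{enumerate}[(a)]
\item Let $x\in L^0_+$ and $y\in L^0_{++}$. Then $x\le y$ if and only if $x^{1/2}y^{-1}x^{1/2}\le\1$. In this case $\mu(xy^{-1})\le\rk x$.
\item If $\phi_t\downarrow\phi$ in $L^0_+$ as $t\downarrow0$, then $\mu\big(\phi\,(t+\phi_t)^{-1}\big)\to\rk\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both inequalities say that $x^{1/2}y^{-1/2}$ is a contraction. The trace of a positive contraction is at most its rank.

(b) The upper bound comes from (a). For $t\le\eps$, the quantity is at least $\mu(\phi(\eps+\phi_t)^{-1})$, which increases to $\mu(\phi(\eps+\phi)^{-1})$ as $t\downarrow0$. Now let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-semi}]
Let $e$ be a projection and $f=\1-\supp Pe$. Then $\|fSe\|_2^2=\mu(f\,Pe)=0$. So the range projection of $S=Se+S(\1-e)$ has trace at most $\rk Pe+1-\mu(e)$. This means that $\mu(S=0)\ge\mu(e)-\rk Pe$.

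Conversely, $x_t:=E[t(t+S^2)^{-1}]$ decreases to $x:=E\{S=0\}$ as $t\downarrow0$. As the odd moments vanish, $G(i\sqrt t)=-ix_t/\sqrt t$, and the equation for $G$ reads $x_t^{-1}=\1+Px_t/t$. By Lemma \ref{lem-rank},
\[
\rk x\ge\mu(xx_t^{-1})=\mu(x)+\mu\big(Px\,(t+Px_t)^{-1}\big)\longrightarrow\mu(x)+\rk Px .
\]
Thus $e=\supp x$ satisfies $\mu(e)-\rk Pe\ge\mu(x)=\mu(S=0)$.
\end{proof}

\section{The growth of Fortet's iterates}\label{sec-growth}

\subsection*{A subsolution from the truncated scheme}

\begin{proposition}\label{prop-sub}
For each $\lambda>0$ there is $w_\lambda\in\MM$, with $0\le w_\lambda\le\1$, such that
\begin{enumerate}[(a)]
\item the projection $e_\lambda:=\{w_\lambda=0\}$ maximizes $\Delta_\lambda$;
\item $u_n\ge\lambda^nw_\lambda$ for all $n\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ \emph{Construction.} We first note that if $y_j\downarrow y$ with $0\le y_j\le v_0^{-1}$, then $Py_j\to Py$ in $L^1$. Indeed, $\|Py_j-Py\|_1=\nu(v_0^{1/2}(y_j-y)v_0^{1/2})$, and the argument of $\nu$ is bounded by $\1$ and decreases to zero.

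For $t>0$, the map
\[
a\mapsto \1+\lambda\big(t+P[(P^*a)^{-1}]\big)^{-1}
\]
sends the order interval $[\1,(1+\lambda/t)\1]$ into itself. It is increasing in $a$ and decreasing in $t$. Its iterates from $\1$ increase to a limit $a_t$, which is a fixed point by the previous remark. So
\begin{align}\label{eq-trunc}
a_t=\1+\lambda(t+\phi_t)^{-1},\qquad \phi_t:=Pb_t,\qquad b_t:=(P^*a_t)^{-1}\le v_0^{-1}.
\end{align}
As $t\downarrow0$, $a_t$ increases. Hence $b_t$ decreases to some $b\in L^0_+$, and $\phi_t$ decreases to $\phi:=Pb$ in $L^1$. Therefore $a_t^{-1}$ decreases to
\[
w_\lambda:=\phi\,(\lambda+\phi)^{-1}.
\]

$\bullet$ \emph{Proof of} (a). The form $\pp_{a_t,b_t}$ has second marginal $\nu$. As $a_t$ and $\phi_t$ commute, the density of its first marginal is
\[
\rho_t=a_t\phi_t=\phi_t+\lambda-\lambda t(t+\phi_t)^{-1},\qquad\text{with }\mu(\rho_t)=1 .
\]
Lemma \ref{lem-lower} gives
\[
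D(\lambda)\le\mu((\lambda-\rho_t)_+)\le\mu\big(\lambda t(t+\phi_t)^{-1}\big)=\lambda-1+\mu(\phi_t).
\]
In the limit,
\begin{align}\label{eq-up}
D(\lambda)\le\lambda-1+\mu(\phi).
\end{align}
On the other hand $b\le b_t$, so Lemma \ref{lem-rank} gives
\[
\rk b\ge\nu(bb_t^{-1})=\pp(a_t,b)=\mu(\phi)+\lambda\,\mu\big(\phi(t+\phi_t)^{-1}\big)\longrightarrow\mu(\phi)+\lambda\rk\phi .
\]
Now $e_\lambda=\{\phi=0\}$, so that $\pp(e_\lambda,b)=0$ and $\nu(\Gamma e_\lambda)\le1-\rk b$. Consequently
\[
\Delta_\lambda(e_\lambda)\ge\lambda(1-\rk\phi)-1+\rk b\ge\lambda-1+\mu(\phi).
\]
Together with \eqref{eq-up}, this proves (a).

$\bullet$ \emph{Proof of} (b). The case $n=0$ is clear. Assume that $u:=\lambda^{-n}u_n\ge w_\lambda$. For $y\in\NN_+$, Lemma \ref{lem-rank}-(a) gives
\[
\pp(a_t,b^{1/2}yb^{1/2})=\nu\big(y\,b^{1/2}b_t^{-1}b^{1/2}\big)\le\nu(y).
\]
For $\eps>0$, the operators $(\eps+a_t^{-1})^{-1}\le a_t$ increase, as $t\downarrow0$, to $(\eps+w_\lambda)^{-1}\ge(\eps+u)^{-1}$. Letting $t\to0$ and then $\eps\to0$, we get $\pp(u^{-1},b^{1/2}yb^{1/2})\le\nu(y)$ for all $y\in\NN_+$. This means that $b^{1/2}\Psi[u]b^{1/2}\le\1$, that is, $b\le\Psi[u]^{-1}$. Applying $P$, we conclude that $\lambda^{-n}u_{n+1}=\Phi[u]\ge\phi\ge\lambda w_\lambda$.
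\end{proof}

\subsection*{The operator $h$}

\begin{lemma}\label{lem-h}
Statement (a) of Theorem \ref{thm-1} holds, and $\{h<\lambda\}\le e_\lambda\le\{h\le\lambda\}$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-ext}-(a), $\Gamma$ is increasing, $\Gamma(e\vee e')=\Gamma e\vee\Gamma e'$, and $\Gamma$ commutes with increasing limits. A trace satisfies $\mu(e\vee e')+\mu(e\wedge e')=\mu(e)+\mu(e')$. It follows that, for $\lambda<\lambda'$,
\[
\Delta_\lambda(e\wedge e')+\Delta_{\lambda'}(e\vee e')\ge\Delta_\lambda(e)+\Delta_{\lambda'}(e')+(\lambda'-\lambda)\,\mu(e-e\wedge e').
\]
Hence every maximizer of $\Delta_\lambda$ lies below every maximizer of $\Delta_{\lambda'}$. In particular, $e_\lambda$ increases with $\lambda$.

The function $D$ is convex and Lipschitz, $D(0)=0$, and $\mu(e_\lambda)$ is a subgradient at $\lambda$. So $D(\lambda)=\int_0^\lambda\mu(e_t)\,dt$. Since $D(\lambda)=\Delta_\lambda(e_\lambda)\ge\Delta_\lambda(\1)=\lambda-1$,
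\[
\nu(\Gamma e_\lambda)\le\lambda-D(\lambda)=\int_0^\lambda\mu(\1-e_t)\,dt\le1 .
\]
The right inequality shows that $e_\lambda\uparrow\1$ as $\lambda\to\infty$, and that $h:=\int_0^\infty(\1-e_t)\,dt$ is integrable. The left one then gives $\mu(h)=1$, since $\Gamma\1=\1$. By construction, $\{h<\lambda\}=\sup_{t<\lambda}e_t$ and $\{h\le\lambda\}=\inf_{t>\lambda}e_t$, so that $D(\lambda)=\mu((\lambda-h)_+)$.

Letting $t\uparrow\lambda$ in $\Delta_t(e_t)=D(t)$, we see that $\{h<\lambda\}$ maximizes $\Delta_\lambda$. It is the smallest maximizer by the first paragraph, and this determines $h$. Finally, $D\ge0$ gives $\nu(\Gamma e_\lambda)\le\lambda$. Thus $\Gamma\{h=0\}=0$, and $\{h=0\}=0$ because $P\1$ is injective.
\end{proof}

\subsection*{Monotonicity of the marginals}

\begin{lemma}\label{lem-mono}
For all $\lambda>0$, the sequence $\mu((\lambda-r_n)_+)$ is nonincreasing.
\end{lemma}

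\begin{proof}
Put $s_n:=v_n^{-1/2}v_{n+1}v_n^{-1/2}$. Then $\nu(s_ny)=\pi_n(r_n^{-1},y)$, $\nu(y)=\pi_n(\1,y)$ and $\nu(s_n)=1$. With $f=\{\lambda s_n>1\}$,
\begin{align*}
\nu((\lambda s_n-1)_+)&=\pi_n(\lambda r_n^{-1},f)-\pi_n(\1,f)\\
&\le\pi_n\big((\lambda r_n^{-1}-1)_+,\1\big)=\mu((\lambda-r_n)_+).
\end{align*}
The form $\pi'_n=\pp_{u_{n+1}^{-1},v_n^{-1}}$ has marginal densities $\1$ and $s_n$, and $\mu(r_{n+1}x)=\pi'_n(x,s_n^{-1})$. The same computation, with the algebras exchanged and $1/\lambda$ in place of $\lambda$, gives $\mu((r_{n+1}-\lambda)_+)\le\nu((1-\lambda s_n)_+)$. Adding $\lambda-1$ to both sides, we get $\mu((\lambda-r_{n+1})_+)\le\nu((\lambda s_n-1)_+)$.
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{thm-1}}

Let $0<t<1$ and $0<\lambda<h\dn(t)$. Then $\rk w_\lambda\ge\mu(h>\lambda)>t$, so $w_\lambda\dn(t)>0$. Proposition \ref{prop-sub}-(b) now gives
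\begin{align}\label{eq-liminf}
\liminf_{n\to\infty}u_n\dn(t)^{1/n}\ge h\dn(t)>0,\qquad 0<t<1 .
\end{align}
On the other hand, $u_{n+1}=u_n^{1/2}r_nu_n^{1/2}$ and $\|r_n\|_1=1$. By induction, \eqref{eq-holder} and \eqref{eq-weyl} give, for $n\ge1$,
\begin{align}\label{eq-upper}
\mu(u_n^{1/n})\le1,\qquad \int_0^t\log u_n\dn\le\sum_{k<n}\int_0^t\log r_k\dn .
\end{align}
These integrals are finite because $t<1$ and the operators are injective.

\medskip\noindent$\bullet$ \emph{Proof of} (c). By Lemma \ref{lem-mono}, $\mu((\lambda-r_n)_+)$ converges for each $\lambda$, and $\mu((r_n-\lambda)_+)\le\mu((r_0-\lambda)_+)$. So the distributions of the $r_n$ are uniformly integrable and converge weakly. Therefore $r_n\dn$ converges, almost everywhere and in $L^1(0,1)$, to a function $\bar r\ge0$ with integral $1$. We must show that $\bar r=h\dn$.

Fix $t<1$. On $(0,t)$, the functions $\frac1n\log u_n\dn$ are bounded below by their values at $t$, hence uniformly in $n$ by \eqref{eq-liminf}. Apply Fatou's lemma to them, and also to $r_k\dn-\log r_k\dn\ge0$. With \eqref{eq-liminf} and \eqref{eq-upper}, this gives
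\[
\int_0^t\log h\dn\le\limsup_{k\to\infty}\int_0^t\log r_k\dn\le\int_0^t\log\bar r .
\]
Put $q=\bar r/h\dn$. We have shown that $\log q$ is integrable on each $(0,t)$, with a nonnegative integral. The function $\theta_j:=(h\dn\wedge j)\1_{(0,1-1/j)}$ is a mixture of indicators of such intervals, so $\int\theta_j\log q\ge0$. Hence
\[
0\le\int_0^1\theta_j\,(q-1-\log q)\le\int_0^1\theta_j\,q-\int_0^1\theta_j\le1-\int_0^1\theta_j .
\]
As $j\to\infty$, $\theta_j$ increases to $h\dn>0$ and the right side tends to zero. Thus $q=1$ almost everywhere, which proves (c).

\medskip\noindent$\bullet$ \emph{Proof of} (b). Put $y_n=u_n^{1/n}$. By \eqref{eq-liminf} and dominated convergence, $\int(h\dn-y_n\dn)_+\to0$. Since $\int y_n\dn\le1=\int h\dn$, it follows that $y_n\dn\to h\dn$ in $L^1(0,1)$.

Let $\lambda>0$ be such that $\{h=\lambda\}=0$, and put $f_n=\{y_n\le\lambda\}$. Then $\mu(f_n)\to\mu(e_\lambda)$. For $\lambda'>\lambda$, Proposition \ref{prop-sub}-(b) gives $\mu(f_nw_{\lambda'})\le(\lambda/\lambda')^n\to0$. As $\1-e_{\lambda'}\le w_{\lambda'}/\eps+\{0<w_{\lambda'}\le\eps\}$ for all $\eps>0$, we deduce that $\mu(f_n(\1-e_{\lambda'}))\to0$. Letting $\lambda'\downarrow\lambda$, we get $\mu(f_n(\1-e_\lambda))\to0$. Therefore
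\[
\|f_n-e_\lambda\|_2^2=\mu(e_\lambda)-\mu(f_n)+2\mu(f_n(\1-e_\lambda))\to0 .
\]
This holds for all but countably many $\lambda$. Finally, for every $K$,
\[
\|y_n-h\|_1\le\int_0^K\big\|\{y_n\le\lambda\}-e_\lambda\big\|_1\,d\lambda+\mu((y_n-K)_+)+\mu((h-K)_+).
\]
The right side tends to $2\mu((h-K)_+)$, which is arbitrarily small. \hfill$\Box$

\section{Solving the Schrödinger system}\label{sec-solve}

A sequence of admissible pairs is called \emph{tight} if $a_n$, $a_n^{-1}$, $b_n$ and $b_n^{-1}$ are bounded in measure. The first two lemmas will serve again in Section \ref{sec-variant}, so we state them for faithful normal states $\tilde\mu,\tilde\nu$ which need not be traces. Recall that for projections, $\tilde\mu(e_n)\to0$ if and only if $\mu(e_n)\to0$.

\subsection*{Approximate solutions}

\begin{lemma}[Tightness]\label{lem-tight}
Suppose that Hypothesis \ref{hyp} holds with $\tilde\mu,\tilde\nu$ in place of $\mu,\nu$, and that the marginals of $\pp_{a_n,b_n}$ converge in norm to $\tilde\mu$ and $\tilde\nu$. Rescale so that
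\begin{align}\label{eq-norm}
\mu\big((1+a_n)^{-1}\big)=1/2 .
\end{align}
Then the sequence is tight.
\end{lemma}

\begin{proof}
Let $\eps_n\to0$ be the sum of the two marginal errors. Let $\alpha_n$ be the nonincreasing quantile function of $a_n$ under $\tilde\mu$, so that $\tilde\mu(a_n>\alpha_n(s))\le s\le\tilde\mu(a_n\ge\alpha_n(s))$. Define $\beta_n$ likewise from $b_n$ and $\tilde\nu$.

The mass of $\pp_{a_n,b_n}$ on the pair $\{a_n\le\alpha_n(s)\}$, $\{b_n\le\beta_n(t)\}$ is at least $1-s-t-\eps_n$. Hence
\begin{align}\label{eq-q1}
\alpha_n(s)\beta_n(t)\,\pp(\1,\1)\ge1-s-t-\eps_n .
\end{align}
Let $\delta<1/4$ and $c=c(\delta)$. Applying the hypothesis to $\{a_n\ge\alpha_n(s)\}$ and $\{b_n\ge\beta_n(t)\}$, we get
\begin{align}\label{eq-q2}
c\,\alpha_n(s)\beta_n(t)\le\pp(a_n,b_n)\le1+\eps_n\qquad\text{if } s,t\ge\delta,\ s+t\ge1-c .
\end{align}
For $\delta\le s\le1-2\delta$, take $t=1-c-s$. Use \eqref{eq-q2} at $(s,t)$ and \eqref{eq-q1} at $(s+c/2,t)$. For $n$ large, this gives $\alpha_n(s)\le C\alpha_n(s+c/2)$ with $C=8\pp(\1,\1)/c^2$. After finitely many such steps, we see that $\alpha_n(\delta)/\alpha_n(1-2\delta)$ is bounded in $n$.

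Rescale first so that $\alpha_n(1/2)=1$. As $\delta$ is arbitrary, each $\alpha_n(s)$ stays in a compact subset of $(0,\infty)$. So does each $\beta_n(t)$, by \eqref{eq-q1} with $s=(1-t)/2$ and \eqref{eq-q2} with $s=1-t$. This is tightness. It implies that the further factors needed to obtain \eqref{eq-norm} are bounded away from $0$ and $\infty$.
\end{proof}

\begin{lemma}[No loss of mass]\label{lem-closed}
Suppose that $(a_n,b_n)\to(a,b)\in L^0_{++}\times L^0_{++}$ in measure, and that the marginals of $\omega_n=\pp_{a_n,b_n}$ converge in norm to $\tilde\mu$ and $\tilde\nu$. Then $(a,b)$ is admissible and $\pp_{a,b}$ has marginals $\tilde\mu$ and $\tilde\nu$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem-ext}-(c), the marginals of $\pp_{a,b}$ are dominated by $\tilde\mu$ and $\tilde\nu$. It remains to show that $\pp(a,b)\ge1$. Put $x_n=(1+a_n/K)^{-1}$ and $y_n=(1+b_n/K)^{-1}$. Since $\omega_n(\1-x_n,\1-y_n)\ge0$,
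\[
\pp(a_n^{[K]},b_n^{[K]})=\omega_n(x_n,y_n)\ge\omega_n(x_n,\1)+\omega_n(\1,y_n)-\omega_n(\1,\1).
\]
In the limit, $\pp(a,b)\ge\tilde\mu((1+a/K)^{-1})+\tilde\nu((1+b/K)^{-1})-1$. Now let $K\to\infty$.
\end{proof}

In the rest of this section, the marginals are the traces.

\begin{lemma}\label{lem-unif}
If $\pp$ satisfies Hypothesis \ref{hyp} and $(a_n,b_n)$ is tight, then the forms $\pp_{a_n,b_n}$ satisfy Hypothesis \ref{hyp} with constants independent of $n$.
\end{lemma}

\begin{proof}
Given $\delta$, let $c=c(\delta/2)$. Choose $\theta>0$ such that $\mu(a_n<4\theta)\le c/4$ and $\nu(b_n<4\theta)\le c/4$ for all $n$. For projections $e,f$, put $\hat e=\{a_n^{1/2}ea_n^{1/2}>\theta\}$ and $\hat f=\{b_n^{1/2}fb_n^{1/2}>\theta\}$.

Apply \eqref{eq-prod} to $e=a_n^{-1/2}\cdot a_n^{1/2}e$, with the levels $(4\theta)^{-1/2}$ and $\theta^{1/2}$. This gives $\mu(\hat e)\ge\mu(e)-c/4$, and similarly $\nu(\hat f)\ge\nu(f)-c/4$. If $\mu(e),\nu(f)\ge\delta$ and $\mu(e)+\nu(f)\ge1-c/2$, we conclude that $\pp_{a_n,b_n}(e,f)\ge\theta^2\pp(\hat e,\hat f)\ge\theta^2c$.
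\end{proof}

\subsection*{Comparing two approximate solutions}

The next lemma is an approximate version of the uniqueness argument of \cite[Section 5]{Leo19}. The maximum of two solutions is replaced by spectral projections of their ratio.

\begin{lemma}\label{lem-compare}
Let $\omega_n$ be reference forms satisfying Hypothesis \ref{hyp} with constants independent of $n$. Let $(g_n,k_n)$ be admissible for $\omega_n$, and put $\omega_n'=(\omega_n)_{g_n,k_n}$. If $\eps_n:=\err(\omega_n)+\err(\omega'_n)\to0$, then $(g_n,k_n)\to(\1,\1)$ in measure after rescaling.
\end{lemma}

\begin{proof}
Rescale so that $1$ is a median of $g_n$, and drop the index $n$. For $s>0$, put $e(s)=\{g>s\}$, $f(s)=\{k\ge1/s\}$ and $G(s)=\mu(e(s))$. Any bilinear form satisfies
\[
\omega(e,f)-\omega(\1-e,\1-f)=\omega(e,\1)-\omega(\1,\1-f).
\]
Writing this for $\omega$ and $\omega'$ with $e=e(s)$ and $f=f(s)$, we get
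\[
\big[\omega(ge,kf)-\omega(e,f)\big]+\big[\omega(\1-e,\1-f)-\omega(g(\1-e),k(\1-f))\big]\le\eps .
\]
Let $\gamma>1$. We have $kf\ge f/s$, $k(\1-f)\le(\1-f)/s$ and
\begin{align*}
ge/s&\ge e+(\gamma-1)\,e(\gamma s),\\
g(\1-e)/s&\le(\1-e)-(1-\gamma^{-1})(\1-e(s/\gamma)).
\end{align*}
So both brackets are nonnegative and, with $\eps'=\eps\gamma/(\gamma-1)$,
\begin{align}\label{eq-cut}
\omega\big(e(\gamma s),f(s)\big)\le\eps',\qquad\omega\big(\1-e(s/\gamma),\1-f(s)\big)\le\eps' .
\end{align}
Since $\err(\omega)\le\eps'$, it follows that
\begin{align}\label{eq-dist}
G(\gamma s)-2\eps'\le\nu(k<1/s)\le G(s/\gamma)+2\eps' .
\end{align}

Suppose that $g_n$ does not tend to $\1$ in measure. Since $1$ is a median, there are $\delta>0$ and $0<s_0<s_1$ such that, along a subsequence, $2\delta\le G\le1-2\delta$ on $[s_0,s_1]$. Let $c=c(\delta)$, fix an integer $J>2/c$ and put $\gamma=(s_1/s_0)^{1/(2J)}$. Cut $[s_0,s_1]$ into $J$ intervals of the form $[s/\gamma,\gamma s]$. For one of them, $G(s/\gamma)-G(\gamma s)<c/2$. For this $s$ and for $n$ large, \eqref{eq-dist} gives
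\[
\mu(e(\gamma s))\ge\delta,\qquad\nu(f(s))\ge\delta,\qquad\mu(e(\gamma s))+\nu(f(s))\ge1-c .
\]
Then $\omega(e(\gamma s),f(s))\ge c$, which contradicts \eqref{eq-cut}. Hence $g_n\to\1$. As $\gamma>1$ is arbitrary in \eqref{eq-dist}, we also have $k_n\to\1$.
\end{proof}

\subsection*{Completion of the proof of Theorem \ref{thm-2}}\ 

\noindent$\bullet$ \emph{The hypothesis is sufficient.} Consider two sequences $(a_n,b_n)$ and $(a'_n,b'_n)$ whose errors tend to zero, both normalized by \eqref{eq-norm}. They are tight by Lemma \ref{lem-tight}. By Lemma \ref{lem-unif} and \eqref{eq-comp}, Lemma \ref{lem-compare} applies to
\[
\omega_n=\pp_{a_n,b_n},\qquad g_n=a_n^{-1/2}a'_na_n^{-1/2},\qquad k_n=b_n^{-1/2}b'_nb_n^{-1/2}.
\]
With tightness, it provides $\kappa_n>0$ such that $\kappa_na_n'-a_n\to0$ and $\kappa_n^{-1}b'_n-b_n\to0$ in measure. By the resolvent identity,
\[
\mu((1+\kappa_na_n')^{-1})\to1/2=\mu((1+a'_n)^{-1}).
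\]
As the distributions of the $a'_n$ are tight in $(0,\infty)$, this forces $\kappa_n\to1$. Therefore
\begin{align}\label{eq-cauchy}
a_n'-a_n\to0\quad\text{and}\quad b'_n-b_n\to0\quad\text{in measure.}
\end{align}

Applying this to two subsequences, we see that every normalized sequence with vanishing error is Cauchy. So is the sequence of its inverses, because $a_n^{-1}-a_m^{-1}=a_n^{-1}(a_m-a_n)a_m^{-1}$. The limit thus lies in $L^0_{++}\times L^0_{++}$. It solves \eqref{eq-sys} by Lemma \ref{lem-closed}, and it does not depend on the sequence by \eqref{eq-cauchy}.

It remains to exhibit one such sequence. Hypothesis \ref{hyp} implies Hall's condition, so the rescaled iterates $(u_n^{-1},v_n^{-1})$ will do, by Corollary \ref{cor-hall}. Uniqueness follows by considering constant sequences.

\medskip\noindent$\bullet$ \emph{The hypothesis is necessary.} Let $(a,b)$ be a solution and $\pi=\pp_{a,b}$. Suppose that $\pp$ violates Hypothesis \ref{hyp}. Since $\pp=\pi_{a^{-1},b^{-1}}$, Lemma \ref{lem-unif} shows that $\pi$ violates it too. So there are $\delta>0$, $\eps_n\to0$ and projections $e_n,f_n$ with traces at least $\delta$ such that
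\[
\mu(e_n)+\nu(f_n)\ge1-\eps_n,\qquad\pi(e_n,f_n)\le\eps_n .
\]
Then
\[
0\le\pi(\1-e_n,\1-f_n)=1-\mu(e_n)-\nu(f_n)+\pi(e_n,f_n)\le2\eps_n.
\]
In particular, $\mu(e_n)\le1-\delta+\eps_n$. Let $Q$ and $Q^*$ be the unital positive maps associated with $\pi$. As $0\le Qf_n\le\1$,
\[
\|Qf_n-(\1-e_n)\|_2^2\le\pi(e_n,f_n)+\pi(\1-e_n,\1-f_n)\le3\eps_n ,
\]
and likewise $\|Q^*e_n-(\1-f_n)\|_2^2\le3\eps_n$.

Put $g_n=\1+e_n$ and $k_n=(\1+f_n)/2$, so that $g_n^{-1}=\1-e_n/2$ and $k_n^{-1}=2-f_n$. Then $Qk_n-g_n^{-1}$ and $Q^*g_n-k_n^{-1}$ tend to zero in $L^2$, whence $\err(\pi_{g_n,k_n})\to0$. By \eqref{eq-comp}, the errors of the pairs $(a^{1/2}g_na^{1/2},b^{1/2}k_nb^{1/2})$ tend to zero. But no sequence $\kappa_ng_n$ tends to $\1$, because $\mu(e_n)$ stays away from $0$ and $1$. So the system is not well posed. \hfill$\Box$

\subsection*{Proof of Corollary \ref{cor-compact}}

Assume (i), and suppose that Hypothesis \ref{hyp} fails for some $\delta$. Take counterexamples $e_n,f_n$ for $c=1/n$, and let $x,y$ be their weak$^*$ limits along a free ultrafilter. Then $0\le x,y\le\1$, $\mu(x),\nu(y)\ge\delta$ and $\mu(x)+\nu(y)\ge1$. Being compact and normal, $P$ is weak$^*$-to-norm continuous on bounded sets. Hence $\pp(x,y)=\lim\pp(e_n,f_n)=0$, and the supports of $x$ and $y$ contradict (i). So (i) implies (ii), which clearly implies (iii).

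Now let $(a,b)$ be a solution and suppose that (i) fails. By Lemma \ref{lem-lower}, it also fails for $\pp_{a,b}$. The construction of the previous proof, with $\eps_n=0$, gives a second solution which is not a rescaling of $(a,b)$. So (iii) implies (i). \hfill$\Box$

\section{A variant: non-tracial marginals}\label{sec-variant}

We prove Theorem \ref{thm-3}. Let $m$ and $m'$ be the densities of $\tilde\mu$ and $\tilde\nu$, which are injective. The ultrafilter argument above shows that for each $\delta>0$ there is $c>0$ such that
\begin{align}\label{eq-pos}
\tilde\mu(e)\ge\delta,\quad\tilde\nu(f)\ge\delta\quad\implies\quad\pp(e,f)\ge c .
\end{align}
For $\phi,\rho\in L^0_{++}$, the equation $a^{1/2}\phi\,a^{1/2}=\rho$ has the unique solution
\[
a=A(\phi,\rho):=\Big[\phi^{-1/2}\big(\phi^{1/2}\rho\,\phi^{1/2}\big)^{1/2}\phi^{-1/2}\Big]^2
\]
in $L^0_{++}$, and $A$ is continuous for convergence in measure.

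\subsection*{A regularized system}

Fix $j\ge1$, and let $m_j=\min(m,j)$ and $m_j'=\min(m',j)$ be defined by functional calculus. The set $C=\{Py:0\le y\le j^2\}$ is convex and compact in $L^1(\MM)$. For $\phi\in C$, put
\[
a=A(1/j+\phi,\,m_j),\qquad b=A(1/j+P^*a,\,m_j').
\]
Then $a/j\le m_j$ and $b/j\le m'_j$, so that $a,b\le j^2$. Hence $\phi\mapsto Pb$ is a continuous map of $C$ into itself. Schauder's theorem provides an admissible pair $(a_j,b_j)$ whose twisted form has the marginal densities
\[
\rho_j=m_j-a_j/j\le m,\qquad\sigma_j=m_j'-b_j/j\le m' .
\]
Both marginal errors equal $\eps_j=1-\pp(a_j,b_j)$. Since $a_j/j\le m$, for every $K$ we have
\[
\eps_j=\mu(m-m_j)+\mu(a_j)/j\le\mu(m-m_j)+K/j+\tilde\mu(a_j>K),
\]
and similarly for $b_j$. Suppose that $\eps_j\ge2\delta>0$ along a subsequence. For any $K$ and for $j$ large in this subsequence, \eqref{eq-pos} applies to $\{a_j>K\}$ and $\{b_j>K\}$, and gives $1\ge\pp(a_j,b_j)\ge cK^2$. This is absurd for large $K$. Hence $\eps_j\to0$.

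\subsection*{Completion of the proof of Theorem \ref{thm-3}}

By \eqref{eq-pos} and Lemma \ref{lem-tight}, we may rescale the pairs $(a_j,b_j)$ so that they form a tight sequence. This does not change $\rho_j$ and $\sigma_j$. Write
\[
Pb_j=P\big(b_j\{b_j\le K\}\big)+a_j^{-1/2}z_{j,K}\,a_j^{-1/2},
\]
where $z_{j,K}\ge0$ and $\mu(z_{j,K})=\pp_{a_j,b_j}(\1,\{b_j>K\})\le\tilde\nu(b_j>K)$. For fixed $K$, the first term stays in a compact subset of $L^1$. By tightness, the second one tends to zero in measure as $K\to\infty$, uniformly in $j$. So $(Pb_j)$ is totally bounded in $L^0$, and a subsequence converges to some $\phi$.

As $\rho_j\to m$ in $L^1$, the inverses $(Pb_j)^{-1}=a_j^{1/2}\rho_j^{-1}a_j^{1/2}$ are bounded in measure. Hence $\phi\in L^0_{++}$, and along the subsequence
\[
a_j=A(Pb_j,\rho_j)\to A(\phi,m)\in L^0_{++}.
\]
The map $P^*$ is compact too, so $b_j$ converges in $L^0_{++}$ along a further subsequence. Lemma \ref{lem-closed} completes the proof. \hfill$\Box$

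\end{document}
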